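# Least Squares Anderson Acceleration for Nonsmooth Compact Fixed-Point Problems: A Numerical Range Criterion and Unstable Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Anderson acceleration with $L^2$ optimization for compact fixed-point problems that are contractive in the maximum norm. For nonsmooth maps with a suitable linearization $A$ at the solution, we prove local convergence if the $L^2$ numerical radius of $A$ is less than one, assuming depth one or bounded coefficients. For each positivity-preserving $A$ this condition is exact up to perturbation. If it fails, then at every depth an arbitrarily small perturbation of $A$ has a warm-started iteration that converges to a nonsolution. Under a condition on an eigenfunction and the null space of $A$, small perturbations give geometric divergence from a cold start with bounded coefficients. At depth one no perturbation is needed for the Dirichlet problem $-u''=\lambda\max(u+b,0)$. For suitable $\lambda$ and continuous $b$, the local contractivity constant is as small as one likes, yet some iterations started arbitrarily near the solution leave a fixed neighborhood of it.

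**Key words.** Anderson acceleration, nonsmooth equations, integral equations, numerical range, divergence

**AMS subject classifications.** 65H10, 45G10, 47A12

## 1. Introduction

In this paper we ask when the coefficients of Anderson acceleration [1] may be computed by least squares for a map that contracts in the maximum norm.

The question comes from Bian, Chen, and Kelley [3]. Their theory covers compositions of integral operators and pointwise nonsmooth functions on $C[0,1]$, provided that the coefficients are optimized in $L^\infty$. This takes a linear program at each step. In [3, section 3.2.1] they also try the cheaper $L^2$ optimization on a nonsmooth Dirichlet problem. Their theory does not cover that choice, but it performs about equally well.

We show that the theory cannot be extended to $L^2$ optimization under the same hypotheses, even for that Dirichlet problem once the obstacle may depend on $x$ (Theorem 3.1). We also identify a hypothesis that can replace contractivity (Theorem 2.1). For every individual positive compact contraction, it is necessary and sufficient for convergence from all warm starts to persist under small perturbations (Corollary 2.3). The criterion is the same at every depth.

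**1.1. Notation and setting.** Let $C=C[0,1]$ and $L^2=L^2[0,1]$ be real spaces, and let $(\cdot,\cdot)$ be the $L^2$ scalar product. We seek a fixed point $u^*$ of $G:C\to C$. We write $F(u)=G(u)-u$, $F_k=F(u_k)$, $e_k=u_k-u^*$, and $B(\rho)=\{u:\|u-u^*\|_\infty\le\rho\}$.

Anderson($m$), $m\ge1$, begins with iterates $u_{-m_0},\dots,u_0$, where $0\le m_0\le m$. The start is *cold* if $m_0=0$ and *warm* otherwise. For $k\ge0$ the *window* is $J_k=\{j:\max(-m_0,k-m)\le j\le k\}$, and the step is as follows.

1. Minimize the $L^2$ norm of $r_k=\sum_{j\in J_k}\alpha_j^kF_j$ subject to $\sum_{j\in J_k}\alpha_j^k=1$.
2. Set $u_{k+1}=\sum_{j\in J_k}\alpha_j^kG(u_j)$.

Thus $r_k$ is the point of least norm in the affine hull of the residuals in the window, and
$$(r_k,F_k)=\|r_k\|_2^2,\qquad \|F_k-r_k\|_2\le\|F_k\|_2. \tag{1.1}$$
The coefficients are unique if those residuals are affinely independent. They are *bounded* if $\sum_j|\alpha_j^k|\le M_\alpha$ for a fixed $M_\alpha$. If $G$ is affine with linear part $A$, then
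$$F_{k+1}=Ar_k. \tag{1.2}$$

Let $\mathcal K$ be the space of compact linear operators from $L^2$ to $C$, with operator norm $\|\cdot\|_{2,\infty}$. This norm dominates the operator norms on $C$ and on $L^2$. Call $A\in\mathcal K$ a *contraction* if its norm $\|A\|_\infty$ on $C$ is less than one. Its numerical abscissa and numerical radius are
$$\nu(A)=\sup_{v\text{ real},\ \|v\|_2=1}(Av,v),\qquad w(A)=\sup_{v\text{ complex},\ \|v\|_2=1}|(Av,v)|.$$
If $A$ is *positive*, meaning that $Av\ge0$ whenever $v\ge0$, then $|(Av,v)|\le(A|v|,|v|)$, and so $w(A)=\nu(A)$.

**1.2. Previous results.** The local theory of Toth and Kelley [9] was extended to nonsmooth maps in [2, 3]. The result whose limits we examine is the following.

**Theorem 1.1** ([3, Theorem 2.2]). *Let $G$ be a contraction with constant $c$ near its fixed point in a Banach space. Suppose that on small balls $G$ is the sum of a uniformly continuously differentiable part and a part whose Lipschitz constant tends to zero with the radius. If the coefficients are optimized in the norm of the space and are bounded, then Anderson($m$) converges locally with r-factor at most $c$.*

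Mai and Johansson [7] gave a contraction on which Anderson(1) fails to converge globally. Quartz, Liu, and De Sterck [8] proved that $(3+2\sqrt5)/11$ is the sharp contractivity threshold for global convergence of Anderson(1) in Hilbert space, and that there is no positive threshold for $m\ge2$. These failures are caused by nonlinearity, and one norm serves for both contractivity and optimization. Ours are present in the linearization. Other optimization norms have been used to speed up the method in [11].

The closest convergence result is due to Lerman and Zhang.

**Theorem 1.2** ([6, Theorem 5.1]). *Let $G$ be an affine map of $\mathbb R^N$ that contracts in the scalar product used for the optimization. Then the r-factor of Anderson($m$) is at most the numerical radius of the linear part of $G$.*

Theorem 2.1 carries this bound over to nonsmooth compact problems. Our main contributions are the negative results that follow it.

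Several ideas have analogues elsewhere. The condition $\nu(A)<1$ is the classical definiteness condition for restarted and truncated minimal residual methods [4]. Defining an operator from prescribed residuals is familiar from GMRES [5]. Divergence caused by combining least squares with a maximum norm contraction is known in approximate dynamic programming [10].

## 2. Numerical range results for least squares optimization

The convergence result uses the following form of the splitting in [3]. We verify it for integral equations in section 3.1.

*Assumption 2.1.* There is $A\in\mathcal K$ such that $R(u)=G(u)-u^*-A(u-u^*)$ satisfies
$$\|R(u)-R(v)\|_\infty\le\eta(\rho)\|u-v\|_2\qquad\text{for }u,v\in B(\rho),$$
where $\eta(\rho)\to0$ as $\rho\to0$.

### 2.1. Convergence

**Theorem 2.1.** *Let Assumption 2.1 hold and let $w(A)<\theta<1$. Assume that $m=1$ or that the coefficients are bounded. There is $L$ such that, for all initial iterates sufficiently near $u^*$ in $C$,*
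$$\|e_k\|_\infty\le L\theta^k\max_{j\in J_0}\|F_j\|_2,\qquad k\ge1. \tag{2.1}$$
*If $G$ is affine, this holds for every $m$ and every start, with no assumption on the coefficients.*

*Proof.* Write $w=w(A)$, $s=\|A\|_{2,\infty}$, $\eta=\eta(\rho)$, and $M_k=\max_{j\in J_k}\|F_j\|_2$. Take $\rho$ so small that $\eta\le(1-w)/2$. The constants $K_i$ below are independent of $\rho$, $k$, $n$, and the start.

Since $\|(I-A)v\|_2\ge(1-w)\|v\|_2$, for $u,v\in B(\rho)$ we have
$$\|u-v\|_2\le\frac{2}{1-w}\|F(u)-F(v)\|_2,\qquad \|G(u)-G(v)\|_\infty\le(s+1)\|u-v\|_2. \tag{2.2}$$
If the iterates in $J_k$ lie in $B(\rho)$, then
$$\sum_{j\in J_k}|\alpha_j^k|\,\|u_j-u_k\|_2\le K_0M_k.$$
For bounded coefficients this follows from (2.2). For $m=1$ it follows from (2.2) and (1.1), because $|\alpha_{k-1}^k|\|F_{k-1}-F_k\|_2=\|r_k-F_k\|_2$. Writing $e_{k+1}=G(u_k)-G(u^*)+\sum_j\alpha_j^k(G(u_j)-G(u_k))$, we obtain
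$$\|e_{k+1}\|_\infty\le K_1M_k. \tag{2.3}$$

We also have $e_{k+1}=\sum_j\alpha_j^ke_j+r_k=\sum_j\alpha_j^k(Ae_j+R(u_j))$. Hence
$$F_{k+1}=Ar_k+D_k,\qquad D_k=R(u_{k+1})-R(u_k)-\sum_j\alpha_j^k\big(R(u_j)-R(u_k)\big).$$
If $u_{k+1}\in B(\rho)$ as well, then $\|D_k\|_2\le K_2\eta M_k$.

Suppose that all iterates through $u_n$ lie in $B(\rho)$. Consider sequences in $L^2$ indexed by $0,\dots,n$, with scalar product $\langle x,y\rangle=\sum_k(x_k,y_k)$ and norm $|\cdot|$. Put $x_k=\theta^{-k}r_k$ and $y_k=\theta^{-k}F_k$. Then $y=\theta^{-1}Tx+h$, where
$$(Tx)_0=0,\quad h_0=F_0,\qquad (Tx)_k=Ax_{k-1},\quad h_k=\theta^{-k}D_{k-1}\quad(k\ge1).$$
With $\hat x(t)=\sum_ke^{ikt}x_k$, Parseval's identity gives
$$|\langle Tx,x\rangle|=\left|\frac1{2\pi}\int_0^{2\pi}e^{it}\big(A\hat x(t),\hat x(t)\big)\,dt\right|\le w|x|^2.$$
By (1.1), $|x|^2=\langle x,y\rangle\le(w/\theta)|x|^2+|h||x|$. Thus $|x|\le|h|/(1-w/\theta)$, and so $|y|\le K_3|h|$.

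Each residual belongs to at most $m+1$ windows, so $|h|\le M_0+K_4\eta(|y|+M_0)$. Fix $\rho$ so that $K_3K_4\eta\le1/2$. Then $|y|\le K_5M_0$, and (2.3) gives $\|e_{n+1}\|_\infty\le L\theta^{n+1}M_0$. For small $M_0$ this puts $u_{n+1}$ in $B(\rho)$, and (2.1) follows by induction.

In the affine case $D_k=0$, so $\|F_k\|_2\le K_3\theta^k\|F_0\|_2$ without restriction. Now use $\|F_{k+1}\|_\infty\le s\|F_k\|_2$, $e_k=Ae_k-F_k$, and (2.2). ∎

### 2.2. Sharpness at every positive operator

The proofs in [3] admit warm starts whose residual norms decrease by a fixed factor. The next theorem uses a start of that kind.

**Theorem 2.2.** *Let $A\in\mathcal K$ be a contraction with $\nu(A)\ge1$. Let $m\ge1$, $\epsilon>0$, and $\tilde c\in(0,1)$. There are a contraction $\tilde A\in\mathcal K$ with $\|\tilde A-A\|_{2,\infty}<\epsilon$ and a warm start $u_{-m},\dots,u_0$ for $G(u)=\tilde Au$ with the following properties.*

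1. *$\|F_{j+1}\|\le\tilde c\|F_j\|$ for $-m\le j<0$, in both $L^2$ and $C$.*
2. *The Anderson($m$) coefficients are unique at every step.*
3. *The iterates converge in $C$ to a function that is not a fixed point.*

By scaling, the start may be taken arbitrarily near the solution.

*Proof.* We first arrange a large null space. Let $P_n$ be the orthogonal projection onto the polynomials of degree less than $n$. Compactness gives $\|A-AP_n\|_{2,\infty}\to0$. Replacing $A$ by $tAP_n$, with $t$ slightly above one and $n$ large, we may assume that $\nu(A)>1$ and $A=AP_n$.

Choose $r\in C$ such that, with $f=Ar$,
$$\kappa=(r,f-r)>0.$$
Choose mutually orthogonal polynomials $z_k$, $k\ge1-m$, that are orthogonal to $r$, $f$, and the range of $P_n$, and that satisfy $\|z_k\|_2^2=m\kappa$. The functions $d_k=f-r-z_k$ are linearly independent.

For $k\ge0$, let $Q_k$ project orthogonally onto $\{d_{k-m+1},\dots,d_k\}^\perp$, and put
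$$r_k^0=r+\frac1m\sum_{j=k-m+1}^kz_j.$$
Then $f-r_k^0$ is the mean of $d_{k-m+1},\dots,d_k$, and $(r_k^0,d_j)=\kappa-\|z_j\|_2^2/m=0$ for each of these $d_j$. Therefore
$$Q_kf=r_k^0,\qquad Ar_k^0=f. \tag{2.4}$$

For $i,j\ge0$, the number $(z_{i-m+1},r_j^0)$ is zero if $j>i$ and is $\kappa$ if $j=i$. Solving a finite triangular system, we find $\psi_k\in\operatorname{span}\{z_{1-m},\dots,z_{k-m+1}\}$ such that $(\psi_k,r_k^0)=1$ and $(\psi_k,r_j^0)=0$ for all $j\ne k$.

We now prescribe the residuals. Given $\delta\in(0,1)$, choose positive $\delta_k\downarrow0$ with $\sum_{k\ge0}\delta_k\|\psi_k\|_2\le\delta$. For $j\ge1$ let $t_j=2^{-j}\delta_j/\|d_j\|_\infty$, and set
$$F_k=f-\sum_{j>k}t_jd_j,\qquad k\ge0.$$
Thus $\|F_k-f\|_\infty\le\delta_k$. For $k=0,-1,\dots,1-m$, put $F_{k-1}=F_k-t_kd_k$, with $t_k>0$ large enough for property 1.

The consecutive differences in $J_k$ are nonzero multiples of $d_{k-m+1},\dots,d_k$. The coefficients are therefore unique, and by (2.4),
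$$r_k=Q_kF_k=r_k^0+h_k,\qquad\|h_k\|_2\le\delta_k.$$
The defects $y_k=F_{k+1}-Ar_k$ satisfy $\|y_k\|_\infty\le(1+\|A\|_{2,\infty})\delta_k$. Define
$$Hv=\sum_{k\ge0}(\psi_k,v)h_k,\qquad Yv=\sum_{k\ge0}(\psi_k,v)y_k,\qquad \tilde A=A+Y(I+H)^{-1}.$$
Here $H$ has norm at most $\delta$ on $L^2$, and the series for $Y$ converges in $\mathcal K$. Hence
$$\|\tilde A-A\|_{2,\infty}\le(1+\|A\|_{2,\infty})\frac{\delta}{1-\delta}.$$
For small $\delta$, $\tilde A$ is a contraction as close to $A$ as required.

Since $(I+H)r_k^0=r_k$ and $Yr_k^0=y_k$, we have $\tilde Ar_k=F_{k+1}$. By (1.2), $u_k=(\tilde A-I)^{-1}F_k$ is an Anderson($m$) sequence. Its limit has residual $f\ne0$. ∎

**Corollary 2.3.** *Let $A\in\mathcal K$ be a positive contraction and let $m\ge1$. The following are equivalent.*

1. *$w(A)<1$.*
2. *For every affine map whose linear part is sufficiently near $A$ in $\mathcal K$, Anderson($m$) converges to the fixed point from every warm start.*

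*Proof.* The function $w$ is continuous on $\mathcal K$, so Theorem 2.1 shows that 1 implies 2. If 1 fails, then $\nu(A)=w(A)\ge1$ and Theorem 2.2 applies. ∎

### 2.3. Divergence from a cold start

The example in Theorem 2.2 has a warm start and unbounded coefficients. We remove both features when $A$ has a suitable null space. In section 3 that null space comes from the nonsmoothness.

Let $p_0,\dots,p_m$ be a basis of a subspace $W\subset C$. Define functionals $\phi_i$, their dual basis $v_0,\dots,v_m\in W$, and a function $f$ by
$$\phi_i(v)=\frac{(v,p_i)}{\|p_i\|_2^2},\qquad\phi_i(v_j)=\delta_{ij},\qquad f=\sum_{i=0}^mv_i. \tag{2.5}$$

**Lemma 2.4.** *Let $\mu>0$ and $\xi=1+\mu$. Suppose that $G(u)=\tilde Au$, where*
$$\tilde Ap_j=f+\mu(v_0+\dots+v_j),\qquad0\le j\le m. \tag{2.6}$$
*Suppose that an Anderson($m$) sequence has $F_{m+1}=\xi f$, and that $F_{j+1}-F_j$ is a nonzero multiple of $v_j$ for $1\le j\le m$. Then for $k\ge m+1$ the coefficients are unique and*
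$$F_{k+m+1}=\xi F_k\ne0. \tag{2.7}$$
*In particular, the coefficients are eventually periodic.*

*Proof.* Write $k=n(m+1)+i$ with $n\ge1$ and $0\le i\le m$. We show by induction that
$$F_k=\xi^n\Big(f+\mu\sum_{j<i}v_j\Big).$$
If this holds through $k$, the $m$ consecutive differences in $J_k$ are nonzero multiples of the $v_j$ with $j\ne i$, one for each such $j$. The affine hull of the window is thus $\{v\in W:\phi_i(v)=\xi^n\}$, whose point of least norm is $\xi^np_i$. Equations (1.2) and (2.6) give the formula for $k+1$. ∎

**Theorem 2.5.** *Let $A\in\mathcal K$ be a contraction with an eigenvalue $a\in(0,1)$ and eigenfunction $f$, $\|f\|_2=1$. Assume that $N=C\cap\ker A$ is infinite dimensional and that*
$$\inf_{z\in N}\|f-z\|_2<\frac a{2-a}. \tag{2.8}$$
*For every $m\ge1$ and $\epsilon>0$ there is a contraction $\tilde A$, with $\tilde A-A$ of finite rank and $\|\tilde A-A\|_{2,\infty}<\epsilon$, that has the following property. From some cold start, Anderson($m$) for $G(u)=\tilde Au$ has unique, bounded coefficients and satisfies (2.7) with $\xi>1$.*

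*Proof.* We build the cycle of Lemma 2.4 and then use one more null vector to enter it exactly.

*Step 1: The basis.* Put $\sigma_*=2\sqrt{1-a}/(2-a)$. By (2.8), some unit vector $z\in N$ has $-(f,z)>\sigma_*$. The $L^2$ unit sphere of $N$ is connected, so we may take $\sigma=-(f,z)>\sigma_*$ as close to $\sigma_*$ as we like.

For $p=f/a+tz$, the equation $(f,p)=\|p\|_2^2$ reads
$$t^2-\frac{(2-a)\sigma}{a}\,t+\frac{1-a}{a^2}=0.$$
It has two distinct real roots. Let $p_0,p_m$ be the corresponding points and let $d=p_m-p_0$. As $\sigma\downarrow\sigma_*$, we have $d\to0$ and $(p_0,z)\to-\sigma_*/2$. We can therefore fix $\sigma$ so that
$$|(p_0,d)|>\|d\|_2^2>0. \tag{2.9}$$

Let $\Pi=\operatorname{span}\{f,z\}$. Choose an $(m-1)$-dimensional subspace $Z\subset N$ and a unit vector $z'\in N$ such that $\Pi$, $Z$, and $z'$ are mutually orthogonal. Put $W=\Pi\oplus Z$. On $W$ we have $Av=\ell(v)f$, where the functional $\ell$ has $\ell(f)=a$ and null space $\operatorname{span}\{d\}\oplus Z$.

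Choose an orthogonal basis $d_1,\dots,d_m$ of this null space whose vectors have a common length $h$ and sum to $d$. Then $d_j-d/m\in Z$. The points
$$p_j=p_0+d_1+\dots+d_j,\qquad 0\le j\le m,$$
form a basis of $W$ and satisfy $Ap_j=f$. Both $(f,p_j)$ and $\|p_j\|_2^2$ are affine in $j$, and they agree at $j=0$ and $j=m$. Thus $\phi_j(f)=1$ for all $j$, and $f$ is the function in (2.5).

Taking scalar products with the $p_j$ shows that
$$v_i=\gamma_i(d_i-d_{i+1})\in Z,\qquad\gamma_i=\|p_i\|_2^2/h^2,\qquad1\le i<m. \tag{2.10}$$
Also $\ell(v_m)\ne0$. Otherwise $v_m$, being orthogonal to $p_0,\dots,p_{m-1}$, would be a nonzero multiple of $d_m$ orthogonal to $p_0$. But $(d_m,p_0)=(d,p_0)/m\ne0$.

*Step 2: The operator.* For small $\mu>0$, let $\xi=1+\mu$ and define $\tau$ and $p$ by
$$p=p_m-\tau d,\qquad\phi_0(p)=\xi.$$
As $\mu\to0$, we have $\tau\to1$ and $p\to p_0$. By (2.9) there is $d'\in\operatorname{span}\{z,z'\}$ such that
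$$\|d'\|_2=\|d\|_2,\qquad(p,d')=-\tau\|d\|_2^2,$$
and $|(d',z')|$ stays bounded away from zero as $\mu\to0$.

Define $\tilde A$ on $W$ by (2.6), set $\tilde Ad'=\tilde Ad$, and let $\tilde A=A$ on the orthogonal complement of $W\oplus\operatorname{span}\{z'\}$. Since $Ap_j=f$ and $Ad=Ad'=0$, the difference $\tilde A-A$ has finite rank and norm $O(\mu)$ in $\mathcal K$.

Put $q=p+\tau d'$ and $d_j'=d_j+(d'-d)/m$. The $d_j'$ are an orthogonal basis of $\operatorname{span}\{d'\}\oplus Z$ with common length $h$, and $q$ is orthogonal to all of them. Moreover,
$$\tilde Aq=\xi f,\qquad\tilde Ad_j'=\mu v_j,$$
and (2.10) remains true with $d_i'-d_{i+1}'$ in place of $d_i-d_{i+1}$.

*Step 3: The start.* For scalars $\beta_1,\dots,\beta_m$ and $0\le j\le m$, set
$$r_j=q-\sum_{i>j}\beta_id_i',\qquad F_0=r_0,\qquad F_{j+1}=\tilde Ar_j=\xi f-\mu\sum_{i>j}\beta_iv_i. \tag{2.11}$$
Let $x_i(v)=(v,d_i')/h^2$. For $i\ge1$, $F_i$ involves only $\beta_i,\dots,\beta_m$, so we may define
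$$\beta_m=\frac{\xi a-1}{\mu\ell(v_m)},\qquad\beta_{i-1}=-\frac{\beta_i+x_i(F_i)}{\mu\gamma_{i-1}},\qquad i=m,\dots,2. \tag{2.12}$$
By downward induction, $|\beta_i|$ has exact order $\mu^{-(m+1-i)}$ and $F_i=O(\mu^{-(m-i)})$. Hence, for small $\mu$,
$$\beta_i\ne0,\qquad x_i(F_i)\ne-\beta_i,\qquad1\le i\le m. \tag{2.13}$$

It remains to check that (2.11) is an Anderson sequence. Let $L_m=q+\operatorname{span}\{d_1',\dots,d_m'\}$ and
$$L_j=\{v\in L_m:x_i(v)=-\beta_i\text{ for all }i>j\}.$$
The affine space $L_j$ has dimension $j$, and its point of least norm is $r_j$.

We have $\ell(F_m)=1$ and $\phi_0(F_m)=\xi$. Both functionals vanish on $Z$, and together they determine a point of $\Pi$. Thus $F_m\in p+Z\subset L_m$. By (2.10), $F_1,\dots,F_m$ all lie in $L_m$.

For $2\le i\le m$, equations (2.10)–(2.12) give
$$x_i(F_{i-1})=x_i(F_i)+\mu\beta_{i-1}\gamma_{i-1}=-\beta_i.$$
Since $x_i(v_j)=0$ for $1\le j<i-1$, it follows that $x_i(F_j)=-\beta_i$ whenever $1\le j<i$. With (2.13), this gives $F_j\in L_j\setminus L_{j-1}$ for $1\le j\le m$, while $L_0=\{F_0\}$.

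So $F_0,\dots,F_j$ are affinely independent with affine hull $L_j$. The cold start $u_0=(\tilde A-I)^{-1}F_0$ therefore generates (2.11), and Lemma 2.4 applies. ∎

### 2.4. Anderson(1)

At depth one the cycle can be found in the given operator.

**Theorem 2.6.** *Let $A\in\mathcal K$ be a contraction with a nonzero null vector in $C$. Suppose that $A$ has eigenvalues $a_1>a_2>0$ with $a_1+a_2<1$, and that the $L^2$ angle $\vartheta\in(0,\pi/2]$ between two corresponding eigenfunctions satisfies*
$$K\equiv(a_1-a_2)\cot\vartheta>2\sqrt{(1-a_1)(1-a_2)}. \tag{2.14}$$
*Then Anderson(1) for $G(u)=Au$ has a cold start for which consecutive residuals are distinct and, for some $\xi>1$, $F_{k+2}=\xi F_k\ne0$ for all $k\ge2$.*

*Proof.* Let $W$ be the span of the two eigenfunctions, $T=a_1+a_2$, and $D=a_1a_2$. In a suitable orthonormal basis, $A|_W$ is upper triangular with diagonal $a_1,a_2$ and off-diagonal entry $K$.

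For $\sigma\in(0,1]$, put $\gamma=\sqrt{1-\sigma^2}$ and define $\xi=1+\mu>1$ and $\kappa>0$ by
$$\xi\mu=D\sigma^2,\qquad\xi/\kappa-\kappa=K\sigma.$$
Then $\kappa+\xi/\kappa=\sqrt{4\xi+K^2\sigma^2}$, and as $\sigma\to0$,
$$2\xi-\gamma(\kappa+\xi/\kappa)-T\sigma^2=(1-T+D-K^2/4)\sigma^2+O(\sigma^4).$$
The left side is negative for small $\sigma$ by (2.14), and it is positive at $\sigma=1$. Fix $\sigma\in(0,1)$ so that
$$2\xi-\gamma(\kappa+\xi/\kappa)=T\sigma^2. \tag{2.15}$$

In a Euclidean plane take vectors $p_0,p_1$ of lengths $1,\kappa$ with scalar product $\kappa\gamma$. In the basis $v_0,v_1$, the operator (2.6) has matrix
$$\begin{pmatrix}\xi&\xi\\1&\xi\end{pmatrix}\begin{pmatrix}1&\kappa\gamma\\ \gamma/\kappa&1\end{pmatrix}^{-1}.$$
Its determinant is $D$ and, by (2.15), its trace is $T$. In any orthonormal basis its off-diagonal entries differ, up to sign, by
$$\frac{(\tilde Ap_1,p_0)-(\tilde Ap_0,p_1)}{\kappa\sigma}=\frac{\xi-\kappa^2}{\kappa\sigma}=K.$$
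Its Schur form shows that it is orthogonally similar to $A|_W$. We may therefore take $p_0,p_1\in W$ and $\tilde A=A$ in (2.6).

Let $d=p_1-p_0$. By (2.15),
$$(\gamma-\kappa)(\gamma-\xi/\kappa)=(T-1)\sigma^2-\mu<0.$$
Since $\kappa<\xi/\kappa$, we get $\kappa<\gamma$, that is, $(p_1,d)<0$.

Put $\tau=(\xi-\kappa\gamma)/(1-\kappa\gamma)>0$ and $p=p_1-\tau d$. Then $\phi_0(p)=\xi$, so $p=\xi f-\mu\beta v_1$ for some $\beta$. Applying $\phi_1$ and using (2.15) gives
$$\mu\beta=\mu-\tau\Big(\frac\gamma\kappa-1\Big)=\frac{(T-1)\sigma^2-\mu\kappa\gamma}{1-\kappa\gamma}<0.$$

Let $z\in C$ be a nonzero null vector and let $d'=d+tz$. The quantity $(p+\tau d',d')$ is negative at $t=0$ and positive for large $t$. Choose $t$ so that $q=p+\tau d'$ is orthogonal to $d'$. We have $Ad'=\mu v_1\ne0$ and $Aq=\xi f$.

Start with residual $F_0=q-\beta d'$. Then $F_1=AF_0=p=q-\tau d'$. Since $\beta<0<\tau$, these residuals are distinct and $r_1=q$. Thus $F_2=\xi f$ and $F_2-F_1=\mu\beta v_1\ne0$, and Lemma 2.4 applies. ∎

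## 3. Examples

### 3.1. Compositions with a substitution operator

We consider the maps of [3, section 3.2],
$$G(u)=\mathcal G\big(\beta(u+b)\big),\qquad(\mathcal Gv)(x)=\int_0^1g(x,y)v(y)\,dy,$$
with $g$ and $b$ continuous. Here $\beta$ has Lipschitz constant $L_\beta$, and $\beta'$ has Lipschitz constant $\gamma_\beta$ on each side of zero. As in [3], we assume that the measure $|\Omega_\rho|$ of $\Omega_\rho=\{x:|u^*(x)+b(x)|<2\rho\}$ tends to zero with $\rho$.

The operator $Av=\mathcal G(\beta'(u^*+b)v)$ belongs to $\mathcal K$. For $u,v\in B(\rho)$, the function
$$\beta(u+b)-\beta(v+b)-\beta'(u^*+b)(u-v)$$
is bounded in absolute value by $\gamma_\beta\rho|u-v|$ off $\Omega_\rho$ and by $2L_\beta|u-v|$ almost everywhere on it. Assumption 2.1 therefore holds with
$$\eta(\rho)=\|g\|_\infty\big(\gamma_\beta\rho+2L_\beta|\Omega_\rho|^{1/2}\big).$$

If $g$ is symmetric, the Schur test gives $w(A)\le L_\beta\|\mathcal G\|_\infty$. So Theorem 2.1 justifies $L^2$ optimization, at depth one or with bounded coefficients, whenever this global Lipschitz bound is less than one.

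Local contractivity is not enough. For $\beta(t)=\max(t,0)$ we have $Av=\mathcal G(\chi_Sv)$, where $\chi_S$ is the characteristic function of $S=\{u^*+b>0\}$. Every function supported off $S$ is a null vector. If $A$ is a contraction, Theorem 2.5 applies as soon as an eigenpair with $a\in(0,1)$ satisfies
$$\|\chi_Sf\|_2<\frac a{2-a}\|f\|_2. \tag{3.1}$$

### 3.2. The nonsmooth Dirichlet problem

Now let $g(x,y)=\min(x,y)(1-\max(x,y))$. The problem $-u''=\lambda\max(u+b,0)$, $u(0)=u(1)=0$, has the fixed-point form
$$u=G(u)=\lambda\mathcal G\big(\max(u+b,0)\big). \tag{3.2}$$
The experiment in [3, section 3.2.1] is an instance of (3.2) with affine $b$.

**Theorem 3.1.** *For every $c\in(0,1/5]$ there are $\lambda>0$, $b\in C$, a solution $u^*$ of (3.2), and $\rho_0>0$ with the following properties.*

1. *$G$ has Lipschitz constant at most $c$ on $B(\rho_0)$ in the maximum norm, and $u^*+b$ vanishes at exactly two points.*
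2. *With $L^\infty$ optimization, the Anderson(1) residuals converge q-linearly to zero from every cold start sufficiently near $u^*$.*
3. *With $L^2$ optimization, there are cold starts arbitrarily near $u^*$ from which Anderson(1) leaves $B(\rho_0)$. Until it leaves, the coefficients are unique and are bounded uniformly over these starts.*

*Proof.* *Step 1: The linearization.* Let $S=[\frac12-h,\frac12+h]$, $\lambda=c/(h(1-h))$, and $Av=\lambda\mathcal G(\chi_Sv)$. Then
$$\|A\|_\infty=\lambda\int_Sg(\tfrac12,y)\,dy=\frac{\lambda h(1-h)}2=\frac c2.$$
Each positive root $t$ of $t\tan t=2h/(1-2h)$ gives an eigenvalue $\lambda h^2/t^2$. Its eigenfunction equals $\cos(t(x-\frac12)/h)/\cos t$ on $S$ and falls linearly to zero on either side.

As $h\to0$, the first two roots satisfy $t_1^2\sim2h$ and $t_2\to\pi$. Hence $a_1\to c/2$ and $a_2\to0$. The two eigenfunctions are uniformly bounded, agree off $S$, and have $L^2$ norms tending to $1/\sqrt3$, so the angle between them tends to zero.

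Fix $h$ so small that Theorem 2.6 applies. Let $\bar e_k$ be the resulting iterates for $A$, with growth factor $\xi>1$. The functions $\xi^{-k/2}\bar e_k$ take only finitely many values, all nonzero.

*Step 2: The nonlinear problem.* For an integer $n\ge1$ to be chosen below, put
$$\zeta(x)=\operatorname{sgn}\big(h-|x-\tfrac12|\big)\,\big|h-|x-\tfrac12|\big|^{1/n},\qquad u^*=\lambda\mathcal G(\max(\zeta,0)),\qquad b=\zeta-u^*.$$
Then $u^*$ solves (3.2). For $u\in B(\rho)$, the function $\max(u+b,0)$ vanishes where $|x-\frac12|\ge h+\rho^n$. The Lipschitz constant of $G$ on $B(\rho)$ is therefore at most $c/2+o(1)$ as $\rho\to0$. This proves property 1 for small $\rho_0$.

The function $\max(\zeta+e,0)-\max(\zeta,0)-\chi_Se$ is bounded in absolute value by $|e|$. It vanishes outside $\{|\zeta|\le\|e\|_\infty\}$, a set of measure at most $4\|e\|_\infty^n$. Since $g\le1/4$,
$$\|R(u^*+e)\|_\infty\le\lambda\|e\|_\infty^{n+1}. \tag{3.3}$$

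*Step 3: $L^\infty$ optimization.* We adapt the argument of [3, Theorem 1.3]. Let $\alpha=\alpha_{k-1}^k$ and $y=\alpha(G(u_k)-G(u_{k-1}))$, with $y=0$ if $k=0$. Optimality gives $|\alpha|\|F_k-F_{k-1}\|_\infty\le2\|F_k\|_\infty$. In the ball of property 1, it follows that $\|y\|_\infty\le2c\|F_k\|_\infty/(1-c)\le\frac12\|F_k\|_\infty$.

Since $u_{k+1}-u_k=F_k-y$ and $F_{k+1}=G(u_{k+1})-G(u_k)+y$, we get
$$\|u_{k+1}-u_k\|_\infty\le\tfrac32\|F_k\|_\infty,\qquad\|F_{k+1}\|_\infty\le\tfrac45\|F_k\|_\infty.$$
By induction, an iteration started near $u^*$ stays in the ball. This proves property 2.

*Step 4: $L^2$ optimization.* Start from $u_0=u^*+\delta\bar e_0$ with $\delta>0$. Put $s_k=\delta\xi^{k/2}$ and $R_k=R(u_k)$. Then $e_1=Ae_0+R_0$, $F_k=(A-I)e_k+R_k$, and for $k\ge1$,
$$e_{k+1}=(1-\alpha)(Ae_k+R_k)+\alpha(Ae_{k-1}+R_{k-1}),\qquad\alpha=\frac{(F_k,F_k-F_{k-1})}{\|F_k-F_{k-1}\|_2^2}.$$
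As a function of $(e_{k-1},e_k,R_{k-1},R_k)\in C^4$, this update is independent of $n$, homogeneous of degree one, and smooth where $F_k\ne F_{k-1}$.

Up to scaling, the linear iteration visits finitely many such points. Hence there are $L\ge1$ and $\bar\epsilon\in(0,1)$, independent of $n$, $\delta$, and $k$, with the following property. If $\epsilon\le\bar\epsilon$ and
$$\|e_j-\delta\bar e_j\|_\infty\le\epsilon s_j,\qquad\|R_j\|_\infty\le\epsilon s_j\qquad(j\in J_k),$$
then the coefficients at step $k$ are unique, $|\alpha|\le L$, and
$$\|e_{k+1}-\delta\bar e_{k+1}\|_\infty\le L\epsilon s_{k+1}. \tag{3.4}$$
Reduce $\bar\epsilon$ so that $\xi^{-k/2}\|\bar e_k\|_\infty\ge2\bar\epsilon$ for all $k$.

Now fix $n$ with $\xi^{n/2}\ge L$. Let $M=1+\max_k\xi^{-k/2}\|\bar e_k\|_\infty$ and $\epsilon_k=\lambda M^{n+1}s_k^n$, so that $\epsilon_{k+1}\ge L\epsilon_k$. We claim that
$$\|e_k-\delta\bar e_k\|_\infty\le\epsilon_ks_k\qquad\text{whenever }\epsilon_k\le\bar\epsilon.$$
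This is clear for $k=0$. If it holds through $k$ and $\epsilon_k\le\bar\epsilon$, then $\|e_j\|_\infty\le Ms_j$ for $j\le k$, and (3.3) gives $\|R_j\|_\infty\le\epsilon_js_j$. Then (3.4) with $\epsilon=\epsilon_k$ gives the claim for $k+1$.

For small $\delta$, let $k$ be the last index with $\epsilon_k\le\bar\epsilon$. Then
$$\|e_k\|_\infty\ge\bar\epsilon s_k>\bar\epsilon\,\xi^{-1/2}\left(\frac{\bar\epsilon}{\lambda M^{n+1}}\right)^{1/n}.$$
The right side does not depend on $\delta$. Taking $\rho_0$ smaller than it proves property 3. ∎

For small $h$, the first eigenfunction in Step 1 also satisfies (3.1). So at every depth, an arbitrarily small finite rank perturbation of this linearized Dirichlet problem has a cold start from which the iteration diverges geometrically.

## 4. Conclusions

No positive bound on the local maximum norm contractivity constant guarantees the stability of Anderson acceleration with $L^2$ optimization. A numerical radius below one does, at depth one or with bounded coefficients. For positive linear problems that condition characterizes, at every depth, convergence from all warm starts that persists under small perturbations.

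Our starting points are specially constructed. We do not claim that failure is typical, and in Theorem 3.1 we do not follow the iterates after they leave the ball. We have not determined whether Corollary 2.3 holds with cold starts alone, or what happens for sign-changing kernels with $\nu(A)<1\le w(A)$.
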